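# Robust Least Squares over Two Wasserstein-type Balls Can Require Arbitrarily Many Second-Order Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Taskesen et al. (2021) generate robust least squares experts for domain adaptation from Wasserstein-type balls of means and covariance matrices. One ball leads to a small second-order cone program, whereas the intersection of a source ball and a target ball leads to a semidefinite program. We study whether the semidefinite constraints can be avoided. For every number $d\ge4$ of covariates and every large $\kappa$, we construct an instance of condition number at most $\kappa$ whose worst-case loss requires $\Omega(\log\kappa/\log\log\kappa)$ second-order cones of arbitrary dimension, even at relative accuracy $\kappa^{-1/2}$. The number of cones remains unbounded if exponential, power and all other three-dimensional cones are admitted. Conversely, suppose that both nominal covariance matrices dominate the model's small eigenvalue floor. Then the worst-case loss has an exact second-order cone formulation whose size is polynomial in $\kappa$ for fixed $d$ and polynomial in $d$ for fixed $\kappa$.

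## 1. Introduction

When few labelled samples are available in a target domain, a predictor can borrow information from a related source domain. How much it should borrow is rarely known in advance. Taskesen et al. (2021) therefore train a family of distributionally robust least squares experts, one for each degree of trust in the source, and aggregate them as further target samples arrive.

They offer two strategies. "Interpolate, then Robustify" (IR) hedges against one ball of moments placed between the two domains. "Surround, then Intersect" (SI) hedges against all moments that are close to both domains. Under their Wasserstein-type divergence, the two strategies predict almost equally well in their experiments, but the optimization problems differ. The worst-case loss of IR is the square of a sum of two Euclidean norms, while SI is handled by a semidefinite program.

It is natural to suspect that this difference can be removed. Both strategies use the same divergence, and the square loss tests the second moments only against a matrix of rank one. A comparable second-order cone formulation for SI would let one add constraints, regularizers or integer variables to the estimation problem without calling a semidefinite solver. We show that no such formulation exists if its size may depend only on the dimension. We also show that one does exist if its size may depend on the conditioning of the data.

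**Contributions.** We study the worst-case loss of the SI-Wasserstein strategy as a function of the regression coefficients. All results concern *regular* instances, whose nominal covariance matrices dominate the eigenvalue floor in the SI model. The condition number $\kappa$ compares the nominal moments and the radii with the smallest nominal eigenvalue.

- For every $d\ge4$, we construct regular instances that require $\Omega(\log\kappa/\log\log\kappa)$ second-order cones, even if a relative error of $\kappa^{-1/2}$ is tolerated. The dimensions of the cones, the number of auxiliary variables and the coefficients are unrestricted. For IR, three cones always suffice.
- On the same instances, we prove a lower bound of $\Omega(\log\log\kappa/\log\log\log\kappa)$ when arbitrary three-dimensional convex cones are also allowed.
- For every regular instance, we prove that an exact second-order cone formulation exists. Its size is polynomial in $\kappa$ for fixed $d$, and polynomial in $d$ for fixed $\kappa$. A lower bound in fixed dimension must therefore exploit poor conditioning.

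Section 2 recalls the two strategies, and Section 3 defines conic formulations. Section 4 presents the lower bounds, and Section 5 the upper bound.

**Literature Review.** Our starting point is Proposition 4.4 and Theorem 5.4 of Taskesen et al. (2021). Their Wasserstein-type balls are also called Gelbrich balls, and Nguyen et al. (2021) derive second-order cone formulations for many risk measures over one such ball. Robust models anchored at several data sources have since been studied by Rychener et al. (2024), Selvi et al. (2024), Kepplinger and Vidyashankar (2026) and Şen et al. (2026). We are not aware of an earlier result on the cones needed for two Gelbrich balls.

Lower bounds for conic formulations rest on the factorization theorem of Gouveia et al. (2013). Fawzi (2019) proved that the cone of $3\times3$ positive semidefinite matrices has no second-order cone formulation. Averkov (2019) and Saunderson (2020) extended his argument to sets with neighborly faces, and Ahmadi et al. (2024) applied it to generalized ellipsoids. These criteria exclude formulations of every size, so by our upper bound they do not apply to any regular instance. We borrow their idea of coloring points by the behavior of the factors. The size bounds of Song and Parrilo (2021) concern matrices of growing order, whereas our dimension is fixed.

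On the positive side, Scheiderer (2025) proved that compact convex semialgebraic sets with Nash-smooth, strictly positively curved boundary are second-order cone representable. His theorem gives no size bound. Our upper bound shares with his proof the idea of expressing a positive definite form through finitely many fixed squares.

**Notation.** We write $\|\cdot\|$ for the Euclidean and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute as well. The Appendix contains all proofs.

## 2. Problem Statement and Background

Let $\xi=(X,Y)\in\mathbb R^p$ collect $d$ covariates and a response, so that $p=d+1$. For an expert $\beta\in\mathbb R^d$, put $w=(\beta,-1)$. If $\xi$ has mean $\mu$ and covariance matrix $\Sigma$, the expected square loss is $w^\top(\Sigma+\mu\mu^\top)w$.

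**Wasserstein-type Divergence.** Moments are compared through
$$
\mathbb W\big((\mu,\Sigma)\parallel(\hat\mu,\hat\Sigma)\big)=\|\mu-\hat\mu\|^2+\operatorname{Tr}\big[\Sigma+\hat\Sigma-2(\hat\Sigma^{1/2}\Sigma\hat\Sigma^{1/2})^{1/2}\big].
$$
We use three standard facts (Givens and Shortt, 1984; Bhatia et al., 2019).

- **(W1)** $\mathbb W$ is the squared type-2 Wasserstein distance between the Gaussian distributions with these moments.
- **(W2)** If $L\in\mathbb R^{p\times p}$ and $LL^\top=\Sigma$, the trace term equals $\min\{\|L-R\|_F^2: R\in\mathbb R^{p\times p},\ RR^\top=\hat\Sigma\}$.
- **(W3)** If $\Sigma,\hat\Sigma\succ0$, put $T=\Sigma^{-1/2}(\Sigma^{1/2}\hat\Sigma\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$. Then $T\Sigma T=\hat\Sigma$, the minimum in (W2) is attained at $R=TL$, and $\nabla_\Sigma\mathbb W=I-T$.

**IR Strategy.** Over a single ball $\mathbb W(\cdot\parallel(\hat\mu,\hat\Sigma))\le\rho$, the worst-case loss is
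$$
\big(\|(\hat\Sigma+\hat\mu\hat\mu^\top)^{1/2}w\|+\sqrt\rho\,\|w\|\big)^2; \tag{1}
$$
see Taskesen et al. (2021, Proposition 4.4).

**SI Strategy.** Given nominal moments $(\hat\mu_k,\hat\Sigma_k)$ and radii $\rho_k$ for $k\in\{\mathrm S,\mathrm T\}$, and a floor $\varepsilon>0$, let
$$
\mathbb U=\big\{(\mu,\Sigma):\ \Sigma\succeq0,\ \ \mathbb W((\mu,\Sigma)\parallel(\hat\mu_k,\hat\Sigma_k))\le\rho_k\ \ \forall k,\ \ \Sigma+\mu\mu^\top\succeq\varepsilon I\big\}.
$$
The SI expert minimizes
$$
f(\beta)=\max_{(\mu,\Sigma)\in\mathbb U}\ w^\top(\Sigma+\mu\mu^\top)w. \tag{2}
$$

**Definition 2.1 (Regular instance).** Let $\underline\lambda$ be the smallest eigenvalue among those of $\hat\Sigma_{\rm S}$ and $\hat\Sigma_{\rm T}$. An instance is *regular* if $\mathbb U\ne\emptyset$ and $\varepsilon\le\underline\lambda$. Its *condition number* is
$$
\underline\lambda^{-1}\max_{k\in\{\mathrm S,\mathrm T\}}\max\big\{\|\hat\Sigma_k\|,\ \|\hat\mu_k\|^2,\ \rho_k\big\}.
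$$

The floor has no effect on regular instances, so our lower bounds are caused by the two balls alone.

**Lemma 2.2 (Redundant floor).** On a regular instance and for every $w\in\mathbb R^p$, the maximum of $w^\top(\Sigma+\mu\mu^\top)w$ over the intersection of the two balls is attained at a pair with $\Sigma\succeq\underline\lambda I$. In particular, deleting the floor does not change $f$.

## 3. Conic Formulations of the Worst-Case Loss

A formulation that is to remain valid under additional constraints on $\beta$ must describe the function $f$, and not merely its minimizer.

**Definition 3.1 (Conic formulation).** A *$\delta$-accurate formulation of size $m$* is a set
$$
\mathcal F=\{(\beta,r):\ \exists u\ \text{ with }\ F_0(\beta,r,u)=0,\ \ F_i(\beta,r,u)\in\mathbb K_i\ \ \forall i=1,\dots,m\},
$$
where the $F_i$ are affine maps and the $\mathbb K_i$ are closed convex cones, such that
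$$
\{(\beta,r):r\ge(1+\delta)f(\beta)\}\subseteq\mathcal F\subseteq\{(\beta,r):r\ge f(\beta)\}.
$$
It is *exact* if $\delta=0$. It is a *second-order cone formulation* if each $\mathbb K_i$ has the form $\{(t,x):\|x\|\le t\}$, in any dimension. It is *elementary* if each $\mathbb K_i$ has this form or has dimension at most three.

A linear inequality counts as a one-dimensional cone, and linear equations are free. The maps and the cones may depend on the instance in any way. Elementary formulations include those built from exponential cones and three-dimensional power cones.

The IR loss (1) has an exact second-order cone formulation of size three. For SI, Taskesen et al. (2021, Theorem 5.4) describe the feasible second moments by a fixed number of semidefinite constraints. Under strict feasibility, conic duality and a Schur complement turn this description into an exact semidefinite formulation of $f$ whose size does not depend on the data.

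We call a matrix a *Lorentz term* if its entries are $\langle a(s),b(y)\rangle$, where all $a(s)$ and $b(y)$ lie in one second-order cone. An *elementary term* is a Lorentz term or a nonnegative matrix of rank at most three. The following lemma is the direction of the factorization theorem that we need (Gouveia et al., 2013; Saunderson, 2020, Section 3.2).

**Lemma 3.2 (Factorization).** Let $h_s\le f$ be finitely many affine functions, and let $(\beta_y,r_y)$ be finitely many points with $r_y\ge(1+\delta)f(\beta_y)$. If $f$ has a $\delta$-accurate second-order cone formulation of size $m$, then the matrix $[r_y-h_s(\beta_y)]_{s,y}$ is a sum of $m+1$ Lorentz terms. The same holds for elementary formulations and elementary terms.

## 4. "Zoom, then Count" Lower Bound

**Theorem 4.1 (Unbounded size).** For every $d\ge4$ and every $\kappa\ge C$, there is a regular instance with zero nominal means, equal radii and condition number at most $\kappa$ that has the following properties.

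(i) Every $\kappa^{-1/2}$-accurate second-order cone formulation of $f$ has size at least $\dfrac{\log\kappa}{C\log\log\kappa}$.

(ii) Every $\kappa^{-1/2}$-accurate elementary formulation of $f$ has size at least $\dfrac{\log\log\kappa}{C\log\log\log\kappa}$.

Thus, for $d\ge4$, no function of $d$ bounds the size of an exact elementary formulation. The proof magnifies a small part of the graph of $f$ until a family of quadratic forms becomes visible. It then counts the cones needed to produce this family.

### 4.1. Nearly Orthogonal Domains

For a large integer $N$, set
$$
n=4^N,\qquad \tau=n^{-16},\qquad \eta=\tau^5,\qquad\sigma=\eta^2 .
$$
Let $p=5$, and define the $5\times2$ matrices
$$
A=\begin{bmatrix}I_2\\0_{2\times2}\\0_{1\times2}\end{bmatrix},\qquad B=\begin{bmatrix}\eta I_2\\\sqrt{1-\eta^2}\,I_2\\0_{1\times2}\end{bmatrix}.
$$
The instance has zero nominal means, any floor $\varepsilon\le\sigma^2$, and
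$$
\hat\Sigma_{\rm S}=4AA^\top+\sigma^2I,\qquad\hat\Sigma_{\rm T}=4BB^\top+\sigma^2I,\qquad\rho_{\rm S}=\rho_{\rm T}=\big(\sqrt{5-4\eta}+\sqrt5\,\sigma\big)^2. \tag{3}
$$
The two domains concentrate near two almost orthogonal planes. Changing the coupling between them costs little, and so the worst-case coupling is very sensitive to $\beta$.

Define a grid, a set of slopes and a family of quadratic forms by
$$
\Gamma=\{0,\tfrac1n,\dots,\tfrac{n-1}n\}^2,\qquad\Theta=\{2^{-1},\dots,2^{-N}\},\qquad q_\theta(a,b)=b^2+(b-\theta a)^2.
$$

**Proposition 4.2 (Magnified slack).** For large $N$, instance (3) is regular and has condition number at most $6\tau^{-20}$. There are affine functions $h_s\le f$ for $s\in\Gamma$, and points $(\beta_y,r_y)$ with $r_y\ge(1+\eta^2)f(\beta_y)$ for $y=(c,\theta)\in\Gamma\times\Theta$, such that
$$
\frac{r_y-h_s(\beta_y)}{4\eta\tau^4}=q_\theta(s-c)+O(\tau).
$$

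### 4.2. Counting the Cones

The form $q_\theta(a,b)=\theta^2a^2-2\theta ab+2b^2$ has a cross term as large as the geometric mean of its diagonal terms, up to a constant. On a suitable subset of the grid, each Lorentz term has one horizontal and one vertical Lipschitz constant. It can supply much of the cross term only if $\theta$ is close to their ratio. Each term therefore serves few of the $N$ slopes.

**Proposition 4.3 (Number of terms).** Suppose that a matrix with rows $s\in\Gamma$, columns $(c,\theta)\in\Gamma\times\Theta$ and entries $q_\theta(s-c)+O(\tau)$ is a sum of $m$ terms. For large $N$,

(i) $m\ge N/(C\log N)$ if all terms are Lorentz terms;

(ii) $m\ge\log N/(C\log\log N)$ if all terms are elementary.

## 5. "Square, then Round" Upper Bound

The next theorem shows that the condition number must grow in Theorem 4.1.

**Theorem 5.1 (Exact second-order cone formulation).** For every regular instance with condition number $\kappa$, the loss $f$ has an exact second-order cone formulation of size at most
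$$
\min\big\{(2\kappa)^{Cp},\ p^{(2\kappa)^C}\big\},
$$
in which every cone has dimension at most $p+3$.

### 5.1. A Sum-of-Squares Certificate

Let $\mathcal Z$ be the set of tuples $z=(\mu,L,R_{\rm S},R_{\rm T},e)$, where $\mu\in\mathbb R^p$, $L,R_k\in\mathbb R^{p\times p}$ and $e\in\mathbb R^{p+1}$ is a unit vector, such that
$$
R_kR_k^\top=\hat\Sigma_k,\qquad s_k(z):=\rho_k-\|\mu-\hat\mu_k\|^2-\|L-R_k\|_F^2\ge0\qquad\forall k\in\{\mathrm S,\mathrm T\}.
$$
Put $x(z)=[L,\mu]\,e$ and $g(w)=\max_{z\in\mathcal Z}w^\top x(z)$. By (W2) and Lemma 2.2, $g(w)^2$ equals the maximum in (2) for every $w\in\mathbb R^p$.

**Proposition 5.2 (Certificate).** Consider a regular instance whose two balls share more than one point. Let $\|w\|=1$ and $t=g(w)$. Let $(\mu^\star,\Sigma^\star)$ be a maximizer as in Lemma 2.2, and let $T_k$ be the matrix in (W3) for the pair $\Sigma^\star,\hat\Sigma_k$. There are $\alpha_{\rm S},\alpha_{\rm T}\ge0$ with $\alpha_{\rm S}+\alpha_{\rm T}\ge1/t$ such that, for all $z\in\mathcal Z$,
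$$
2\big(t-w^\top x(z)\big)=\sum_k\alpha_k\Big(s_k(z)+\big\|T_k^{1/2}[L-T_k^{-1}R_k,\ \mu-\mu^\star]\big\|_F^2\Big)+\frac1t\big\|[L,\mu]^\top w-te\big\|^2. \tag{4}
$$
All three squared norms in (4) vanish at a common point $z^\star\in\mathcal Z$.

### 5.2. Finitely Many Squares

The squares in (4) change with $w$. After a rotation and a regrouping, they become well-conditioned quadratic forms. Such forms can be expressed through a fixed finite list of squares, and each square on the list costs one cone.

**Proposition 5.3 (Fixed directions).** Let $K\ge2$, and let $\mathcal Q$ be a set of symmetric $n\times n$ matrices with eigenvalues in $[1/K,K]$.

(i) There are at most $(CK)^n$ vectors $v$ such that every $Q\in\mathcal Q$ is a nonnegative combination of the matrices $vv^\top$.

(ii) If $\mathcal Q$ also has Frobenius diameter at most $K$, then $(nK)^{CK^6}$ vectors suffice.

Part (i) is a quantitative form of a lemma of Motzkin and Wasow (1953). Part (ii) combines it with Maurey's sampling argument (Pisier, 1981).

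**Concluding Remarks.** On regular instances with a fixed number $d\ge4$ of covariates, the largest number of second-order cones needed at condition number at most $\kappa$ lies between $\Omega(\log\kappa/\log\log\kappa)$ and $\kappa^{O(d)}$. We do not determine the exact growth, nor the smallest order of semidefinite constraints that gives a size independent of $\kappa$. Both theorems are structural. The constants in the lower bound are large, and it does not bound the time needed to compute an expert. The upper bound is too large for practical use and does not cover singular nominal covariance matrices.

## A. Appendix

### A.1. Proofs of Sections 2 and 3

*Proof of Lemma 2.2.* The intersection of the balls is nonempty and compact, so a maximizer $(\mu,\Sigma)$ exists. For $0\le s\le\underline\lambda$, obtain $\Sigma_s$ from $\Sigma$ by raising all eigenvalues below $s$ to $s$. This path is continuous and piecewise linear. Its derivative is the projector $\Pi_s$ onto the eigenspace of $\Sigma_s$ with eigenvalue $s$.

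For $s>0$, let $T$ be the matrix in (W3) for $\Sigma_s,\hat\Sigma_k$. Operator monotonicity of the square root gives $T\succeq\underline\lambda^{1/2}\Sigma_s^{-1/2}$. The derivative of the $k$-th divergence along the path is thus
$$
\operatorname{Tr}[\Pi_s(I-T)]\le\big(1-\sqrt{\underline\lambda/s}\big)\operatorname{Tr}[\Pi_s]\le0 .
$$
Hence $(\mu,\Sigma_{\underline\lambda})$ lies in both balls. It is optimal because $\Sigma_{\underline\lambda}\succeq\Sigma$. ∎

*Proof of Lemma 3.2.* Let $\mathcal D$ be the set of feasible triples $(\beta,r,u)$. Replace each $\mathbb K_i$ by its smallest face containing $F_i(\mathcal D)$. A relative interior point of $\mathcal D$ is then mapped into the relative interior of every $\mathbb K_i$, so conic duality holds with dual attainment. As $r-h_s(\beta)\ge0$ on $\mathcal D$, there are $a_0(s)\ge0$ and $a_i(s)\in\mathbb K_i^*$ with
$$
r-h_s(\beta)=a_0(s)+\sum_{i=1}^m\langle a_i(s),F_i(\beta,r,u)\rangle\quad\text{on }\mathcal D.
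$$
Evaluate this identity at a lift of each $(\beta_y,r_y)$. Cones of dimension at most three give nonnegative matrices of rank at most three. A proper face of a second-order cone is a ray or the origin. Such faces and $a_0$ give nonnegative matrices of rank at most one, which are Lorentz terms. ∎

### A.2. Proofs of Section 4

We begin with an inequality for couplings. Let $U,V$ be standard normal vectors in $\mathbb R^2$ with an arbitrary joint distribution, and let $e$ be a random variable with $\mathbb Ee^2=1$. Put
$$
P=\frac{U+V}2,\qquad\Delta=\frac{U-V}2,\qquad u=\mathbb E[eP],\qquad v=\mathbb E[e\Delta],\qquad\nu=\mathbb E\|\Delta\|^2 .
$$
For $y=(c,\theta)\in\Gamma\times\Theta$, let $\vartheta=\tau\theta$, $\gamma_1=\tau^2c_2$ and $\gamma_2=\tau^2(c_2-\theta c_1)$. Define the affine function
$$
\begin{aligned}
\ell_y(u,v,\nu)={}&(1+2\tau)\nu+2\vartheta v_1+2(\vartheta^2+\tau^3)(1-u_1)\\
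&-2\gamma_1v_2+\gamma_1^2-2\gamma_2(v_2-\vartheta u_2)+\gamma_2^2 .
\end{aligned}
$$

**Lemma A.1 (Coupling inequality).** For all such $U,V,e$ and $y$, we have $\ell_y(u,v,\nu)\ge0$.

*Proof.* Inner products and norms in this proof are those of $L^2$. From $\mathbb E[UU^\top]=\mathbb E[VV^\top]=I$ we obtain $\mathbb E[PP^\top+\Delta\Delta^\top]=I$ and $\mathbb E[P\Delta^\top+\Delta P^\top]=0$. In particular,
$$
\|P_i\|\le1,\quad\langle P_1,\Delta_1\rangle=0,\quad\langle P_2,\Delta_1\rangle=-\langle P_1,\Delta_2\rangle,\quad\langle P_1,P_2\rangle=-\langle\Delta_1,\Delta_2\rangle .
$$
Let $R=e-P_1$ and $\iota=\langle\Delta_2,R+\vartheta\Delta_1\rangle$. These relations give
$$
\|R\|^2\le2(1-u_1),\qquad\langle\Delta_1,R\rangle=v_1,\qquad-\langle P_2,\Delta_1+\vartheta R\rangle=v_2-\vartheta u_2-\iota .
$$
By the Cauchy–Schwarz inequality and the bound $x^2\ge2\gamma x-\gamma^2$,
$$
\begin{aligned}
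\nu+2\vartheta v_1+2\vartheta^2(1-u_1)&\ge\|\Delta_2\|^2+\|\Delta_1+\vartheta R\|^2\\
&\ge v_2^2+(v_2-\vartheta u_2-\iota)^2\\
&\ge2\gamma_1v_2-\gamma_1^2+2\gamma_2(v_2-\vartheta u_2)-\gamma_2^2-2|\gamma_2\iota| .
\end{aligned}
$$
Moreover,
$$
2|\iota|\le\tau^{-1}\|\Delta_2\|^2+\tau\|R\|^2+\vartheta\nu\le2\tau^{-1}\nu+2\tau(1-u_1).
$$
Since $|\gamma_2|\le\tau^2$, we get $2|\gamma_2\iota|\le2\tau\nu+2\tau^3(1-u_1)$, and the claim follows. ∎

*Proof of Proposition 4.2.* Let $\rho_0=5-4\eta$. By (W2), the Wasserstein distance from $\mathcal N(0,\hat\Sigma_{\rm S})$ to $\mathcal N(0,4AA^\top)$ is at most $\sqrt5\sigma$, and likewise for the target. Since $A^\top A=B^\top B=I$ and $A^\top B=\eta I$, every coupling of $U$ and $V$ satisfies
$$
\mathbb E\|AU-BV\|^2=4-4\eta+4\eta\nu. \tag{A.1}
$$

*The points.* Write
$$
\ell_y(u,v,\nu)=(1+2\tau)(\nu-g_1^\top u-g_2^\top v+g_0),
$$
where $g_0,g_1,g_2=O(1)$. The first four rows of $[A+B,\ A-B]$ form a matrix with singular values $\sqrt{2\pm2\eta}$, and the fifth row is zero. Hence there is $\beta_y=O(\eta)$ such that $w_y=(\beta_y,-1)$ satisfies $(A+B)^\top w_y=2\eta g_1$ and $(A-B)^\top w_y=2\eta g_2$. Consequently,
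$$
\mathbb E\big[e\,w_y^\top(AU+BV)\big]=2\eta(g_1^\top u+g_2^\top v),\qquad\|w_y\|=1+O(\eta^2). \tag{A.2}
$$

Let $(\mu,\Sigma)$ lie in both balls. By (W1), the triangle inequality and the gluing of couplings, there are $\xi\sim\mathcal N(\mu,\Sigma)$ and standard normal $U,V$ on one probability space with
$$
\mathbb E\|\xi-2AU\|^2\le\rho_0+C\sigma,\qquad\mathbb E\|\xi-2BV\|^2\le\rho_0+C\sigma .
$$
For $Z=\xi-AU-BV$, the parallelogram law and (A.1) give $\mathbb E\|Z\|^2\le1-4\eta\nu+C\sigma$. Choose $e$ with $\mathbb Ee^2=1$ and $\mathbb E[e\,w_y^\top\xi]=(\mathbb E(w_y^\top\xi)^2)^{1/2}$. Using (A.2), $\sqrt{1+x}\le1+x/2$ and Lemma A.1, we find
$$
\big(\mathbb E(w_y^\top\xi)^2\big)^{1/2}\le2\eta(g_1^\top u+g_2^\top v)+1-2\eta\nu+C\eta^2\le1+2\eta g_0+C\eta^2=:t_y .
$$
Thus $f(\beta_y)\le t_y^2$, and we set $r_y=(1+\eta^2)t_y^2$.

*The affine functions.* For $s=(a,b)\in\Gamma$, let $\phi=\tau a$ and $\psi=\tau^2b$. Let $(e,e')$ be a standard normal vector, and obtain $U$ and $V$ by rotating it through the angles $\phi+\psi$ and $\phi-\psi$. Then
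$$
u=\cos\psi\,(\cos\phi,\sin\phi),\qquad v=\sin\psi\,(-\sin\phi,\cos\phi),\qquad\nu=2\sin^2\psi .
$$
Put $\xi_s=AU+BV-(0,0,0,0,\sqrt{1-4\eta\nu}\,e)^\top$. By (A.1),
$$
\mathbb E\|\xi_s-2AU\|^2=\mathbb E\|\xi_s-2BV\|^2=\rho_0,
$$
so the moments of the Gaussian vector $\xi_s$ lie in both balls. Raising eigenvalues as in the proof of Lemma 2.2 shows that $\mathbb U\neq\emptyset$. The instance is therefore regular, with $\underline\lambda=\sigma^2$ and condition number at most $6\sigma^{-2}=6\tau^{-20}$.

Define $h_s(\beta)=2\mathbb E[e\,w^\top\xi_s]-1$. Then $h_s(\beta)\le\mathbb E(w^\top\xi_s)^2\le f(\beta)$.

*The slack.* By (A.2),
$$
\mathbb E[e\,w_y^\top\xi_s]=2\eta(g_1^\top u+g_2^\top v)+\sqrt{1-4\eta\nu}=t_y-\frac{2\eta\,\ell_y(u,v,\nu)}{1+2\tau}+O(\eta^2).
$$
Since $r_y-2t_y+1=\eta^2t_y^2+(t_y-1)^2=O(\eta^2)$, it follows that
$$
r_y-h_s(\beta_y)=\frac{4\eta\,\ell_y(u,v,\nu)}{1+2\tau}+O(\eta^2).
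$$
Taylor expansion gives $\nu=2\tau^4b^2+O(\tau^8)$ and
$$
\begin{aligned}
1-u_1&=\tfrac12\tau^2a^2+O(\tau^4),&u_2&=\tau a+O(\tau^3),\\
v_1&=-\tau^3ab+O(\tau^5),&v_2&=\tau^2b+O(\tau^4).
\end{aligned}
$$
Substituting these expansions into $\ell_y$ yields
$$
\tau^{-4}\ell_y=(b-c_2)^2+(b-\theta a-c_2+\theta c_1)^2+O(\tau)=q_\theta(s-c)+O(\tau).
$$
As $\eta/\tau^4=\tau$, the proof is complete. ∎

We prepare the proof of Proposition 4.3 with two lemmas. Each term $M$ in that proposition is nonnegative, and so it satisfies
$$
0\le M(s;c,\theta)\le C,\qquad M(c;c,\theta)\le C\tau. \tag{A.3}
$$
The normalizations in the next proof adapt the rescaling of Briët et al. (2015) and the maximum-volume argument of Rothvoß (2013).

**Lemma A.2 (Structure of one term).** Let $M$ be an elementary term satisfying (A.3). There is $\alpha:\Gamma\to[0,C]$ with $M(s;c,\theta)\le2\alpha(s)$ such that the following holds for all $s$ and $\theta$ whenever $\alpha(c)\ge\sqrt\tau$.

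(i) If $M$ is a Lorentz term, then
$$
M(s;c,\theta)=\alpha(s)\lambda(c,\theta)\|\varphi(s)-\varphi(c)\|^2+O(\tau^{1/4}),
$$
where $0\le\lambda\le1$ and $\varphi$ takes values in a Euclidean unit sphere.

(ii) In every case, $M(s;c,\theta)=\sum_{j=1}^8F_j(s,c)\lambda_j(c,\theta)+O(\tau^{1/4})$ with $F_j,\lambda_j\ge0$.

*Proof.* Suppose first that $M(s;y)=\langle a(s),b(y)\rangle$ is a Lorentz term. Write $[(t,x),(t',x')]=tt'-x^\top x'$. Let $\bar b$ maximize $[b,b]$ over the convex hull of the finitely many $b(y)$. First-order optimality gives $[b(y),\bar b]\le[\bar b,\bar b]$ for all $y$.

If $[\bar b,\bar b]>0$, choose a positive multiple $G$ of a Lorentz transformation with $G\bar b=(1,0)$. Replace $b$ by $Gb$ and $a$ by $G^{-\top}a$, which preserves both the cone and $M$. Now the first coordinate of $b(y)$ is at most one, and that of $a(s)$ is $\langle a(s),\bar b\rangle\le C$. If $[\bar b,\bar b]=0$, then all $b(y)$ lie on one ray. In this case $M$ has rank at most one, and a scalar factorization gives the same bounds.

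In both cases we may write $a(s)=\alpha(s)(1,x)$ and $b(y)=2\lambda(y)(1,-x')$, with $\alpha\le C$, $\lambda\le\frac12$ and $\|x\|,\|x'\|\le1$. The unit vectors
$$
\varphi(s)=\big(x,\sqrt{1-\|x\|^2},0\big),\qquad\chi(y)=\big(x',0,\sqrt{1-\|x'\|^2}\big)
$$
satisfy $M(s;y)=\alpha(s)\lambda(y)\|\varphi(s)-\chi(y)\|^2$. If $y=(c,\theta)$ and $\alpha(c)\ge\sqrt\tau$, then (A.3) gives $\sqrt{\lambda(y)}\,\|\varphi(c)-\chi(y)\|\le C\tau^{1/4}$. This proves (i), and hence (ii) for Lorentz terms.

Otherwise $M$ has rank at most three. Choose a basis of columns $y_j$ with maximal volume. By Cramer's rule, $M(s;y)=\sum_jM(s;y_j)b_j(y)$ with $|b_j(y)|\le1$. Put $\alpha(s)=\sum_jM(s;y_j)$. Rows with $\alpha(s)=0$ vanish and can be ignored. For the other rows, $\varphi(s)=(M(s;y_j))_j/\alpha(s)$ lies in a simplex of dimension at most two.

Fix $c$ with $\alpha(c)\ge\sqrt\tau$, and let $\chi_\theta$ be the projection of $b(c,\theta)$ onto the linear space parallel to this simplex. By (A.3),
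$$
0\le M(s;c,\theta)/\alpha(s)=\langle\varphi(s)-\varphi(c),\chi_\theta\rangle+O(\sqrt\tau).
$$
If $\|\chi_\theta\|<\tau^{1/4}$, the column is $O(\tau^{1/4})$, and we take all $\lambda_j(c,\theta)=0$. For the remaining $\theta$, the unit vectors $\omega=\chi_\theta/\|\chi_\theta\|$ satisfy $\langle\varphi(s)-\varphi(c),\omega\rangle\ge-C\tau^{1/4}$ for all $s$.

In each quadrant of the plane, select the two outermost of these unit vectors. This gives at most eight vectors $\omega_j$. Every remaining $\chi_\theta$ is a nonnegative combination of the selected vectors in its quadrant, with coefficients at most $\|\chi_\theta\|\le2$. Claim (ii) follows with $F_j(s,c)=\alpha(s)\max\{0,\langle\varphi(s)-\varphi(c),\omega_j\rangle\}$. ∎

**Lemma A.3 (Rectangles of prescribed shape).** Let $L=\lfloor N/4\rfloor$, and let $E\subseteq\Gamma$ have density greater than $2^{-L/4}$. For every $\theta\in\Theta$, the set $E$ contains four points $c$, $c+(a,0)$, $c+(0,b)$, $c+(a,b)$ with $a,b>0$ and $1/16\le\theta a/b\le16$.

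*Proof.* We combine the usual count of four-cycles with a density increment. For a box $I\times J$ of grid points, draw $x,x'\in I$ and $y,y'\in J$ independently and uniformly. Let $\pi(I\times J)$ be the probability that $\{x,x'\}\times\{y,y'\}\subseteq E$.

Tile $\Gamma$ by boxes of $\theta^{-1}16^L\times16^L$ points. In one of them, $E$ has density greater than $2^{-L/4}$. Two applications of the Cauchy–Schwarz inequality give $\pi>2^{-L}$ for this box. Subdivide it recursively into $16\times16$ equal children, down to depth $L$. Among all these boxes, choose $I\times J$ to maximize $2^{-\text{depth}}\pi$, and put $\pi_0=\pi(I\times J)>0$. Since $\pi\le1$, the chosen box has depth less than $L$. Each of its children has $\pi\le2\pi_0$.

Let $I',I''$ be among the 16 subintervals of $I$. By Jensen's inequality,
$$
\pi(I'\times J)=\mathbb E_{x,x'\in I'}\big(\mathbb E_{y\in J}\,1_E(x,y)1_E(x',y)\big)^2
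$$
is at most the average of $\pi$ over the children in $I'\times J$, and hence at most $2\pi_0$. Conditionally on $x\in I'$ and $x'\in I''$, the probability that all four points lie in $E$ is at most $\sqrt{\pi(I'\times J)\pi(I''\times J)}\le2\pi_0$, by the Cauchy–Schwarz inequality in $(y,y')$.

Thus the quadruples with $x,x'$ in equal or adjacent subintervals contribute at most $\frac3{16}\cdot2\pi_0$ to $\pi_0$. The same bound holds for $y,y'$. These contributions total at most $\frac34\pi_0$. Some rectangle with corners in $E$ therefore spans at least $1/16$ of each side of $I\times J$. ∎

*Proof of Proposition 4.3.* We may assume $m\le N/2$. Apply Lemma A.2 to each term, using the subscript $i$ for the $i$-th term. Call term $i$ *active* at $s$ if $\alpha_i(s)\ge\sqrt\tau$. An inactive term contributes $O(\sqrt\tau)$ to row $s$.

*Part (i).* Suppose that $m<N/(C_1\log N)$, where $C_1$ is a large constant. Color $s\in\Gamma$ by its set of active terms and, for each active term, by the integer part of $\log\alpha_i(s)/\log(1.005)$. There are at most $(CN)^m$ colors. Let $E_1$ be a largest color class, and put $d_i(s,c)=\|\varphi_i(s)-\varphi_i(c)\|$.

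For distinct $s,c\in\Gamma$ with $s-c=(a,b)$, we have
$$
q_\theta(a,b)\ge\tfrac13(\theta^2a^2+b^2)\ge\tfrac13n^{-3}.
$$
The errors in Lemma A.2 add up to $O(m\tau^{1/4})=O(Nn^{-4})$, which is negligible in comparison. On $E_1$, every active $\alpha_i$ is constant up to a factor of $1.005$. Absorb these constants into $\lambda_i$, and set $\lambda_i=0$ for inactive terms. We obtain $0\le\lambda_i\le C$ and
$$
\Big|\sum_i\lambda_i(c,\theta)\,d_i(s,c)^2-q_\theta(s-c)\Big|\le\frac{q_\theta(s-c)}{100}\qquad\forall s,c\in E_1,\ \theta\in\Theta. \tag{A.4}
$$

For $c\in E_1$, let $H_i(c)$ be the maximum of $2^{-N}$ and the ratios $d_i(s,c)/\|s-c\|$ over all other points $s\in E_1$ on the horizontal line through $c$. Define $V_i(c)$ in the same way using the vertical line. Both lie in $[2^{-N},2n]$. Color $E_1$ by these $2m$ numbers, each rounded up to a power of two. A largest class $E_2$ has density at least $(CN)^{-3m}$ in $\Gamma$. Denote its rounded values by $H_i,V_i$. Since $q_\theta(a,0)=\theta^2a^2$ and $q_\theta(0,b)=2b^2$, inequality (A.4) and the bound $\lambda_i\le C$ imply
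$$
\lambda_i(c,\theta)H_i^2\le C\theta^2,\qquad\lambda_i(c,\theta)V_i^2\le C\qquad\forall c\in E_2,\ \theta\in\Theta. \tag{A.5}
$$

If $C_1$ is large enough, Lemma A.3 applies to $E_2$. Fix $\theta$, take the resulting rectangle, and put
$$
x_i=d_i(c+(a,0),c),\qquad y_i=d_i(c+(0,b),c),\qquad z_i=d_i(c+(a,b),c).
$$
All four corners lie in $E_2$, so the triangle inequality gives
$$
x_i,\ |z_i-y_i|\le H_ia,\qquad y_i,\ |z_i-x_i|\le V_ib .
$$
If $H_ia\le V_ib$, then
$$
|z_i^2-x_i^2-y_i^2|\le H_ia\,(2V_ib+H_ia)+(H_ia)^2\le4H_iV_i\,ab .
$$
By symmetry, the same final bound holds if $H_ia>V_ib$.

On the other hand, $q_\theta(a,b)-q_\theta(a,0)-q_\theta(0,b)=-2\theta ab$, and the sum of these three values of $q_\theta$ is at most $96\,\theta ab$. By (A.4) and (A.5),
$$
\theta ab\le\Big|\sum_i\lambda_i(c,\theta)(z_i^2-x_i^2-y_i^2)\Big|\le C\,\theta ab\sum_i\min\Big\{\frac{H_i}{\theta V_i},\frac{\theta V_i}{H_i}\Big\}.
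$$
Divide by $\theta ab$ and sum over $\theta\in\Theta$. The numbers $H_i,V_i$ do not depend on $\theta$, so for each $i$ the minima form two geometric series with total at most four. Hence $N\le Cm$, which contradicts our assumption when $N$ is large.

*Part (ii).* Color $s$ only by its set of active terms. A largest class $E$ has at least $2^{-m}n^2$ points. For $l\le N$, at most $(2^l+1)n$ lines with direction $(2^l,1)$ meet $\Gamma$. Altogether there are at most $3\cdot2^Nn<|E|$ such lines. Hence some $c\in E$ is not the only point of $E$ on any of its $N$ lines. Choose $s_l\in E$ with $s_l-c=t_l(2^l,1)$ and $|t_l|\ge1/n$.

Apply Lemma A.2(ii) to the rows $s_l$ and the columns $(c,2^{-j})$, and divide row $l$ by $t_l^2$. With $m'=8m$, this yields vectors $x_l,y_j\in\mathbb R_+^{m'}$ such that
$$
x_l^\top y_j=1+(1-2^{l-j})^2+O(Nn^{-2})\qquad\forall\,1\le l\le j\le N. \tag{A.6}
$$
Put $X_{ji}=\max_{l\le j}x_{li}$ and $z_{ji}=x_{ji}/X_{ji}\in[0,1]$, with $0/0=0$. By (A.6) and nonnegativity, $X_{ji}y_{ji}\le3$.

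Suppose that $N>(24m')^{m'}$. By the pigeonhole principle, there are $l<j$ with $|z_{li}-z_{ji}|\le1/(24m')$ for all $i$. Since $X_{li}\le X_{ji}$,
$$
x_l^\top y_j\le\sum_iz_{li}X_{ji}y_{ji}\le x_j^\top y_j+\frac18 .
$$
But (A.6) gives $x_l^\top y_j\ge\frac54-o(1)$ and $x_j^\top y_j=1+o(1)$, a contradiction. Thus $N\le(192m)^{8m}$, which proves (ii). ∎

*Proof of Theorem 4.1.* Let $d=4$, and take the largest $N$ with $6\tau^{-20}=6\cdot2^{640N}\le\kappa$. Then $N$ is of order $\log\kappa$, and $\kappa^{-1/2}\le\tau^{10}=\eta^2$. Apply Lemma 3.2 to the functions and points of Proposition 4.2, and divide the resulting matrix by $4\eta\tau^4$. Proposition 4.3 then gives both claims.

For $d>4$, append $d-4$ independent standard normal covariates to both domains. This preserves regularity and the condition number. By (W1), deleting these coordinates does not increase $\mathbb W$, and appending them to both arguments does not change it. Hence setting the new coefficients to zero recovers the loss of the instance with $d=4$. This restriction adds only linear equations to a formulation. ∎

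### A.3. Proofs of Section 5

*Proof of Proposition 5.2.* The trace of the matrix square root is strictly concave, and $\hat\Sigma_k\succ0$. Both divergences are therefore strictly convex in $(\mu,\Sigma)$, and the midpoint of two common points of the balls is a Slater point. Since $\Sigma^\star\succ0$, the Karush–Kuhn–Tucker conditions are necessary at $(\mu^\star,\Sigma^\star)$. By (W3), there are multipliers $\alpha_k\ge0$ satisfying complementary slackness and
$$
\frac{ww^\top}t=\sum_k\alpha_k(I-T_k),\qquad\frac{ww^\top\mu^\star}t=\sum_k\alpha_k(\mu^\star-\hat\mu_k). \tag{A.7}
$$
Evaluating the first equation at $w$ gives $1/t\le\alpha_{\rm S}+\alpha_{\rm T}$. Combining the two equations gives $\sum_k\alpha_k(\hat\mu_k-T_k\mu^\star)=0$.

Now expand the right-hand side of (4).

- The terms quadratic in $[L,\mu]$ cancel by the first equation in (A.7).
- The terms $\pm2\alpha_k\operatorname{Tr}[L^\top R_k]$ cancel in pairs.
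- The terms linear in $\mu$ alone sum to $2\mu^\top\sum_k\alpha_k(\hat\mu_k-T_k\mu^\star)=0$.
- The terms quadratic in $R_k$ or in $e$ are constant on $\mathcal Z$.

What remains is $-2w^\top x(z)$ plus a constant. To identify the constant, define $z^\star$ by $\mu^\star$, $L^\star=(\Sigma^\star)^{1/2}$, $R_k^\star=T_kL^\star$ and $e^\star=[L^\star,\mu^\star]^\top w/t$. By (W3), $z^\star\in\mathcal Z$ and $\alpha_ks_k(z^\star)=0$. All squared norms vanish at $z^\star$, and $w^\top x(z^\star)=t$. This proves (4). ∎

*Proof of Proposition 5.3.* (i) After scaling, $I\preceq Q\preceq K^2I$. Multiply a vector of independent uniform signs by $(Q-I/4)^{1/2}$. Then round each coordinate to one of its two neighboring integers, independently and without bias. The resulting integer vector $v$ has norm at most $(K+1)\sqrt n$. Moreover, $\mathbb E[vv^\top]=Q-I/4+D$ for a diagonal matrix $D\preceq I/4$. Hence $Q-\mathbb E[vv^\top]$ is a nonnegative diagonal matrix. The ball of radius $(K+1)\sqrt n$ contains at most $(CK)^n$ integer points, including the standard basis vectors $\mathbf e_j$, and these points suffice.

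(ii) Fix $Q_0\in\mathcal Q$ and replace every $Q$ by $Q_0^{-1/2}QQ_0^{-1/2}$. With $\gamma=K^{-2}$, we then have $\gamma I\preceq Q\preceq K^2I$ and $\|Q-I\|_F\le K^2$. We may assume $Q\ne I$. Let $\ell=\lceil8K^6\rceil$.

The function $h(x)=2x+(1-1/\ell)x^2$ increases on $[-1,\infty)$. It satisfies $h(-1)<-1$, and $|h(x)|\ge|x|$ on this interval. Since $(Q-I)/(1-\gamma)\succeq-I$, there is a symmetric matrix $G\ne0$ with
$$
(I+G)^2-\frac{G^2}\ell=\frac{Q-\gamma I}{1-\gamma},\qquad\|G\|_F\le2K^2 .
$$
Draw indices $i_1,\dots,i_\ell$ independently with probabilities $\pi_i=\sum_jG_{ij}^2/\|G\|_F^2$, and put
$$
v_j=\mathbf e_j+\frac1\ell\sum_{r=1}^\ell\frac{G_{i_rj}}{\pi_{i_r}}\,\mathbf e_{i_r}.
$$
Then $\sum_j\mathbb E[v_jv_j^\top]=(I+G)^2-G^2/\ell+D_0$, where $D_0$ is diagonal with entries at most $\|G\|_F^2/\ell\le\gamma/2$. Therefore
$$
Q=\sum_uuu^\top+D_1,
$$
where the sum is finite, each $u$ has at most $\ell+1$ nonzero entries, and $D_1\succeq\gamma I/2$ is diagonal.

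For each $u$, transfer the amount $\gamma\|u\|^2/(2nK^2)$ from $D_1$ to each diagonal entry of $uu^\top$ on the support of $u$. Since $\sum_u\|u\|^2\le nK^2$, the remaining diagonal matrix is nonnegative. Each modified summand is a block of order at most $\ell+1$ with condition number at most $1+2nK^4$. Applying (i), after scaling, on each of the at most $(n+1)^{\ell+1}$ supports gives $(nK)^{CK^6}$ vectors that do not depend on $Q$. ∎

*Proof of Theorem 5.1.* If the balls share only one point, then $f$ is a convex quadratic function and the claim is immediate. Otherwise, rescale so that $\underline\lambda=1$. Fix a unit vector $w$, and apply Proposition 5.2.

*Bounds.* By (W2), $I\preceq\Sigma^\star\preceq4\kappa I$ and $\|\mu^\star\|^2\le4\kappa$, so $1\le t\le3\sqrt\kappa$. By (W3), $T_k\Sigma^\star T_k=\hat\Sigma_k$ and $\|(I-T_k)(\Sigma^\star)^{1/2}\|_F^2\le\rho_k$. It follows that
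$$
(2\sqrt\kappa)^{-1}I\preceq T_k\preceq\sqrt\kappa\,I,\qquad\|T_k-I\|_F\le\sqrt\kappa. \tag{A.8}
$$

*Rotation.* Let $\{j,j'\}=\{\mathrm S,\mathrm T\}$. For $z\in\mathcal Z$, the matrix $O=R_j^{-1}\hat\Sigma_j^{1/2}$ is orthogonal. Multiply $L,R_{\rm S},R_{\rm T}$ on the right by $O$, and multiply $e$ on the left by $\operatorname{diag}(O^\top,1)$. This changes no term of (4), and it makes $R_j=\hat\Sigma_j^{1/2}$. In terms of the rotated tuple, define
$$
Z_j(z)=\begin{bmatrix}[L,\ \mu]\\ [R_{j'},\ 0]\\ e^\top\end{bmatrix}\in\mathbb R^{(2p+1)\times(p+1)} .
$$
The two maps $Z_{\rm S}$ and $Z_{\rm T}$ do not depend on $w$.

Choose $j$ with $\alpha_j\ge\alpha_{j'}$. The squared norms in (4) vanish at $z^\star$, and the rotated versions of $z$ and $z^\star$ have the same $R_j$. Their weighted sum therefore equals $\sum_\zeta Q(\zeta)$, where $\zeta=(\zeta_1,\zeta_2,\zeta_3)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$ runs over the columns of $Z_j(z)-Z_j(z^\star)$. Here $Q=\alpha_jQ_1+\alpha_{j'}Q_2+Q_3/t$, with
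$$
Q_1=\zeta_1^\top T_j\zeta_1,\qquad Q_2=\|T_{j'}^{1/2}(\zeta_1-T_{j'}^{-1}\zeta_2)\|^2,\qquad Q_3=(w^\top\zeta_1-t\zeta_3)^2 .
$$

*Regrouping.* Since $\alpha_j\ge\alpha_{j'}$ and $\alpha_j\ge1/(2t)$, all three coefficients in
$$
Q=\Big(\alpha_j-\frac{\alpha_{j'}}2-\frac1{4t}\Big)Q_1+\alpha_{j'}\Big(\frac{Q_1}2+Q_2\Big)+\frac1t\Big(\frac{Q_1}4+Q_3\Big)
$$
are nonnegative. Regard the three forms on the right as forms in $\zeta_1$, in $(\zeta_1,\zeta_2)$ and in $(\zeta_1,\zeta_3)$, respectively. Each is the squared norm of a block triangular linear map. By (A.8), their eigenvalues lie in $[1/K,K]$ for some $K=(2\kappa)^C$. Each is also within Frobenius distance $K/2$ of the fixed form obtained by setting $T_{\rm S}=T_{\rm T}=I$ and deleting $Q_3$.

Apply Proposition 5.3 to these three families. We obtain a set $\mathcal V\subset\mathbb R^{2p+1}$, independent of $w$, with
$$
|\mathcal V|\le\min\{(2\kappa)^{Cp},p^{(2\kappa)^C}\},
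$$
such that every $Q$ is a nonnegative combination of the squares $(v^\top\zeta)^2$, $v\in\mathcal V$. Thus (4) becomes
$$
2\big(t-w^\top x(z)\big)=\sum_k\alpha_ks_k(z)+\sum_{v\in\mathcal V}\lambda_v\big\|Z_j(z)^\top v-Z_j(z^\star)^\top v\big\|^2,\qquad\lambda_v\ge0. \tag{A.9}
$$

*The formulation.* Introduce variables $(w,t)$ and $\alpha_0,\alpha_{\rm S},\alpha_{\rm T}\ge0$. For each $j\in\{\mathrm S,\mathrm T\}$ and $v\in\mathcal V$, introduce $\lambda_{jv},\nu_{jv}\ge0$ and $y_{jv}\in\mathbb R^{p+1}$ with $\|y_{jv}\|^2\le\lambda_{jv}\nu_{jv}$. Each such triple is constrained by one second-order cone of dimension $p+3$. Require, for all $z\in\mathcal Z$, that
$$
2\big(t-w^\top x(z)\big)=\alpha_0+\sum_k\alpha_ks_k(z)+\sum_{j,v}\Big(\lambda_{jv}\|Z_j(z)^\top v\|^2-2y_{jv}^\top Z_j(z)^\top v+\nu_{jv}\Big).
$$
These are homogeneous linear equations in finitely many variables, so finitely many of them imply the rest.

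The right-hand side is nonnegative on $\mathcal Z$, and hence every feasible pair satisfies $t\ge g(w)$. Conversely, expanding the squares in (A.9) shows that $(w,g(w))$ is feasible for every unit vector $w$. By scaling and by increasing $\alpha_0$, every pair with $t\ge g(w)$ is feasible. Adding the constraints $w=(\beta,-1)$ and $t^2\le r$ gives an exact formulation of $f$ of size $2|\mathcal V|+4$. ∎
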